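# Short Proofs of Asymptotic Normality and Identifiability for Nonparametric Mixtures of Normal Regressions

Claude

*Autonomous unpublished manuscript*

We give a short proof of the asymptotic normality theorem of Huang, Li, and Wang (2013) for local-likelihood estimation in mixtures of normal regressions. Their smoothness and bandwidth conditions are retained, and the point of estimation is an interior point with nonsingular information. One characteristic function expansion yields the bias, the variance, the normal limit, and the pointwise laws of large numbers. The argument uses no third derivatives, Lyapunov condition, or convexity lemma. With two or more components the local likelihood is unbounded, so the estimator has to be specified. We treat every consistent stationary point and, after relabeling, every maximizer over a compact set with the true value in its interior. We also derive their identifiability theorem, for differentiable transversal curves with positive continuous proportions, from the connectedness of an interval.

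KEY WORDS: Characteristic function; Identifiability; Local likelihood; Normal mixtures.

## 1. INTRODUCTION

Mixtures of regressions, which go back to Goldfeld and Quandt (1973), describe populations whose latent groups respond differently to a covariate. Huang, Li, and Wang (2013), cited below as HLW, let the proportions, means, and variances of a normal mixture be unknown smooth functions. They proved that the model is identifiable and estimated it by local likelihood (Tibshirani and Hastie 1987). Their main result, Theorem 2 of that article, gives the limiting distribution of the estimator.

Wang, Yao, and Huang (2014) obtained identifiability results for mixtures of generalized linear models. Aragam and Yang (2023) studied identifiability and uniform consistency with an unknown error density. Zhao, Greenwood, and Zhang (2026) gave a normal limit for a consistent local maximizer in a related mixture-of-experts model. For the two theorems considered here, the simplest earlier proofs that we know are those of HLW.

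The normality proof of HLW expands a rescaled likelihood to third order and makes six separate estimates. These concern the mean and variance of the Hessian, the cubic remainder, and the mean, covariance, and third moment of the score. It also invokes Lyapunov's theorem and the quadratic approximation lemma in Fan and Gijbels (1996, p. 210). That lemma concerns concave criteria. The mixture likelihood is not concave, so a further localization argument is needed to complete this route.

We work with the kernel average of an arbitrary function of polynomial growth. Its characteristic function is exactly of the form $(1+z_n/n)^n$, and two terms of $z_n$ determine the limit law. For normal components the log-likelihood, the score, and the Hessian all have polynomial growth, so this one calculation applies to all three. A first-moment bound makes the convergence uniform in the parameter. The theorem, including the localization, then follows in two short steps.

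The tools are classical. The two steps are those of Cramér (1946) and Wald (1949), as presented by Newey and McFadden (1994), with labels handled in the spirit of Redner (1981). The uniformity argument is the usual compactness argument (Jennrich 1969), and the characteristic function calculation adapts the textbook proof of the central limit theorem. Lemma 1 below is the tail argument of Teicher (1963). Its polynomial form appears in Teixeira, de Oliveira, and de Gusmão (2026), who also give the polynomial bound on the score and the criterion for nonsingular information with two components. Our contribution is the shorter route to the theorems of HLW.

Section 2 states the identifiability theorem, and Section 3 states the normality theorem. Section 4 compares the proofs. The conditions and complete proofs are in the Appendix.

## 2. THE MODEL AND ITS IDENTIFIABILITY

### 2.1 The Model

Let $X$ be a real covariate with range $\mathcal X$, and suppose that

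$$
Y\mid X=x\ \sim\ \sum_{c=1}^C\pi_c(x)\,N\{m_c(x),\sigma_c^2(x)\},\qquad x\in\mathcal X. \tag{2.1}
$$

The number $C$ is fixed, the variances are positive, and the proportions sum to one. We call $\mathbf a_c=(m_c,\sigma_c^2)$ the curve of component $c$.

### 2.2 Identifiability

*Definition.* Two differentiable curves are *transversal* if there is no point at which they have both the same value and the same derivative.

**Theorem 1.** Let $\mathcal X$ be a nondegenerate interval. Suppose that the $\pi_c$ are positive and continuous, and that the $\mathbf a_c$ are differentiable and pairwise transversal. Let a second representation of (2.1) have positive continuous proportions $\lambda_d$ and differentiable curves $\mathbf b_d$, $d=1,\dots,D$. Then there is a map $\omega$ from $\{1,\dots,D\}$ onto $\{1,\dots,C\}$ such that, throughout $\mathcal X$,

$$
\mathbf b_d=\mathbf a_{\omega(d)},\qquad \pi_c=\sum_{d:\,\omega(d)=c}\lambda_d. \tag{2.2}
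$$

If $D=C$, or if no two of the $\mathbf b_d$ are the same curve, then $\omega$ is a permutation. This gives Theorem 1 of HLW. The second representation need not be assumed transversal.

## 3. ESTIMATION AND LIMIT THEORY

### 3.1 The Local Likelihood

Write $\boldsymbol\theta=(\pi_1,\dots,\pi_{C-1},\sigma_1^2,\dots,\sigma_C^2,m_1,\dots,m_C)^T$ and $\pi_C=1-\sum_{c<C}\pi_c$. Let $\Omega\subset\mathbb R^{3C-1}$ be the set on which all $\pi_c\ge0$ and all $\sigma_c^2>0$. With $\phi$ denoting the normal density, put

$$
\eta(y|\boldsymbol\theta)=\sum_{c=1}^C\pi_c\,\phi(y|m_c,\sigma_c^2),\qquad \ell(\boldsymbol\theta,y)=\log\eta(y|\boldsymbol\theta).
$$

Fix a point $x$, and let $\boldsymbol\theta_0=\boldsymbol\theta(x)$ be the true parameter there. For a kernel $K$ and a bandwidth $h$, set $K_h(\cdot)=h^{-1}K(\cdot/h)$. The local log-likelihood is

$$
\ell_n(\boldsymbol\theta)=\sum_{i=1}^nK_h(X_i-x)\,\ell(\boldsymbol\theta,Y_i). \tag{3.1}
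$$

HLW define their estimator as the maximizer of (3.1). For $C\ge2$ this needs interpretation, for a familiar reason (Day 1969). Take an observation with positive kernel weight, set $m_1=Y_i$, and let $\sigma_1^2\downarrow0$, keeping the other parameters fixed and the proportions positive. The responses are almost surely distinct, so term $i$ tends to $+\infty$ while the others stay bounded. Hence no unrestricted maximizer exists. Nor is $\ell_n$ concave, since it would then lie below a tangent plane along this bounded path.

We therefore cover both standard interpretations. Estimators are understood to be measurable.

1. A *restricted maximizer* is any maximizer of $\ell_n$ over a fixed compact set $\Theta\subset\Omega$ with $\boldsymbol\theta_0$ in its interior, relabeled to be closest to $\boldsymbol\theta_0$. It exists by continuity. The set $\Theta$ may be arbitrarily large.
2. A *consistent root* is any estimator that converges to $\boldsymbol\theta_0$ in probability and solves $\nabla\ell_n=0$ with probability tending to one.

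For $C=1$ the unrestricted maximizer is a consistent root (Remark 1 in the Appendix).

### 3.2 Asymptotic Normality

Let $q_1$ and $q_2$ be the gradient and Hessian of $\ell$ in $\boldsymbol\theta$, and let $f$ be the density of $X$. In the notation of HLW, put $\kappa_2=\int v^2K(v)\,dv$, $\nu_0=\int K^2(v)\,dv$, and

$$
\mathcal I(x)=-\int q_2(\boldsymbol\theta_0,y)\,\eta(y|\boldsymbol\theta_0)\,dy,\qquad
\Lambda(u|x)=\int q_1(\boldsymbol\theta_0,y)\,\eta\{y|\boldsymbol\theta(u)\}\,dy.
$$

**Theorem 2.** Let $x$ be an interior point of $\mathcal X$, let conditions R1–R5 of the Appendix hold, and let $\mathcal I(x)$ be nonsingular. Then every restricted maximizer is a consistent root, and every consistent root $\tilde{\boldsymbol\theta}$ satisfies

$$
\sqrt{nh}\,\{\tilde{\boldsymbol\theta}-\boldsymbol\theta(x)-\mathcal B(x)\}\ \xrightarrow{D}\ N\{0,\ \nu_0f(x)^{-1}\mathcal I(x)^{-1}\}, \tag{3.2}
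$$

where

$$
\mathcal B(x)=\kappa_2h^2\,\mathcal I(x)^{-1}\left\{\frac{f'(x)}{f(x)}\Lambda_u'(x|x)+\frac12\Lambda_u''(x|x)\right\}.
$$

This is the full conclusion of Theorem 2 of HLW. Their centering has an additional $o(h^2)$ term, which has no effect because $\sqrt{nh}\,h^2$ is bounded. Conditions R1–R5 follow from their conditions A–G. They also work at interior points (see their Section 6), and their statement presupposes nonsingularity because it contains $\mathcal I(x)^{-1}$. As in their theorem, the kernel may be asymmetric, unbounded, or negative in places.

## 4. DISCUSSION

Both proofs of Theorem 2 use the Bartlett identities and the usual Taylor expansion for kernel bias. Table 1 shows how the remaining steps compare.

*Table 1. The two proofs of asymptotic normality*

| Task | HLW | This article |
|---|---|---|
| Limit law of the score | Mean, covariance, third moment, Lyapunov's theorem | The expansion (A.5) |
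| Limit of the Hessian | Separate mean and variance calculations | The same expansion |
| Dependence on the parameter | Rescaling and a cubic remainder | One first-moment bound |
| Passage to the estimator | Quadratic approximation lemma | Fundamental theorem of calculus |
| Consistency | Not proved separately | The same lemma and the information inequality |

HLW assume an envelope for third derivatives, moment bounds for the score and Hessian, and $\int|K|^3<\infty$. None of these is assumed here.

For Theorem 1, HLW enumerate the crossing points, construct a permutation between consecutive crossings, and match the permutations at each crossing. We follow one competing curve at a time, which removes the enumeration and the matching.

This argument also covers tangencies of bounded order, a case raised in Section 6 of HLW. Aragam and Yang (2023, sec. 3.2) remark that higher smoothness can resolve such crossings. Suppose that the curves in both representations are $k$ times differentiable, and that no two of the $\mathbf a_c$ share all derivatives of orders $0,\dots,k$ at any point. A function whose first nonzero derivative at a point has order at most $k$ has no zeros in a punctured neighborhood, by Taylor's formula. Thus observation $(*)$ below holds through order $k$, and the same proof gives (2.2).

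## APPENDIX: CONDITIONS AND PROOFS

**Lemma 1.** Let $\phi_1,\dots,\phi_k$ be distinct normal densities, and let $P_1,\dots,P_k$ be polynomials. If $\sum_jP_j\phi_j\equiv0$, then every $P_j$ is zero. In particular, a finite normal mixture determines its mixing measure.

*Proof.* Otherwise, among the terms with $P_j\ne0$, choose the one with the largest variance, breaking ties by the largest mean. Divide the identity by its density. As $y\to+\infty$ all other terms vanish at least exponentially fast, so a nonzero polynomial tends to zero. This is impossible. For the last claim, apply the result to the difference of two mixtures. ∎

**Proof of Theorem 1.** By Lemma 1, with $\delta$ denoting a point mass,

$$
\sum_c\pi_c(x)\,\delta_{\mathbf a_c(x)}=\sum_d\lambda_d(x)\,\delta_{\mathbf b_d(x)},\qquad x\in\mathcal X. \tag{A.1}
$$

Continuity and difference quotients give the following observation.

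$(*)$ *Two differentiable curves that agree on a set have the same value and derivative at each of its limit points in $\mathcal X$.*

Fix $d$, and let $E_c$ be the set of limit points in $\mathcal X$ of $\{\mathbf b_d=\mathbf a_c\}$. The finitely many sets $\{\mathbf b_d=\mathbf a_c\}$ cover the interval $\mathcal X$ by (A.1), so the $E_c$ cover it too. The $E_c$ are closed in $\mathcal X$, and they are disjoint by $(*)$ and transversality. Since $\mathcal X$ is connected, one of them, say $E_{\omega(d)}$, equals $\mathcal X$. Hence $\mathbf b_d=\mathbf a_{\omega(d)}$.

Now (A.1) gives the second identity in (2.2) wherever the $\mathbf a_c(x)$ are distinct. The remaining points have no limit point in $\mathcal X$, by $(*)$ and transversality, so the identity extends to them by continuity. Finally, $\omega$ is onto because every $\pi_c$ is positive. ∎

### Regularity Conditions

- **R1.** The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a pair $(X,Y)$ satisfying (2.1).
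- **R2.** Near $x$, the density $f$ is positive and has two continuous derivatives.
- **R3.** Near $x$, the function $\boldsymbol\theta(\cdot)$ has two continuous derivatives, and all proportions and variances are positive.
- **R4.** The kernel has bounded support, $\int K=1$, $\int vK(v)\,dv=0$, and $\int K^2<\infty$.
- **R5.** The bandwidth satisfies $h\to0$, $nh\to\infty$, and $nh^5=O(1)$.

### Bounds for Normal Mixtures

Call $g(\boldsymbol\theta,y)$ *polynomially bounded* on a parameter set if one polynomial in $|y|$ bounds $\|g(\boldsymbol\theta,y)\|$ throughout that set. The function $\ell$ lies between the smallest and the largest of the $\log\phi(y|m_c,\sigma_c^2)$. It is therefore polynomially bounded on every compact subset of $\Omega$.

Fix a closed ball $U$ about $\boldsymbol\theta_0$ in the interior of $\Omega$. Each first or second parameter derivative of a summand $\pi_c\phi(y|m_c,\sigma_c^2)$ equals that summand times a polynomial in $y$, of degree at most four, with coefficients bounded on $U$. Each summand is at most $\eta$. Hence

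$$
q_1=\nabla\eta/\eta\qquad\text{and}\qquad q_2=\nabla^2\eta/\eta-q_1q_1^T
$$

are polynomially bounded on $U$. For the same reason $\eta$, $\nabla\eta$, and $\nabla^2\eta$ are bounded on $U$ by a multiple of $e^{-\beta y^2}$, for some $\beta>0$.

Let $p(u,y)=f(u)\eta\{y|\boldsymbol\theta(u)\}$ be the joint density. By the chain rule, there is a constant $M$ such that, for $u$ near $x$,

$$
|\partial_u^{\,j}p(u,y)|\le Me^{-\beta y^2},\qquad j=0,1,2. \tag{A.2}
$$

These bounds justify each differentiation under an integral below, and they make the integrals continuous in their parameters. For a function $g$ of $y$, write

$$
A_ng=\frac1n\sum_{i=1}^nK_h(X_i-x)\,g(Y_i),\qquad Ag=\int g(y)\,p(x,y)\,dy.
$$

Put $q=q_1(\boldsymbol\theta_0,\cdot)$, $J=f(x)\mathcal I(x)$, and $r=\sqrt{nh}$. Differentiating $\int\eta\,dy=1$ once and twice gives

$$
Aq=0,\qquad A(qq^T)=-Aq_2(\boldsymbol\theta_0,\cdot)=J. \tag{A.3}
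$$

### Kernel Averages and the Limit Theorem

**Lemma 2.** Assume R1–R5.

(a) Let $g(y)$ be a continuous, polynomially bounded vector function, and put $G(u)=\int g(y)p(u,y)\,dy$. Then

$$
r\left\{A_ng-Ag-\tfrac12\kappa_2h^2G''(x)\right\}\ \xrightarrow{D}\ N\{0,\nu_0A(gg^T)\}.
$$

(b) Let $g_{\boldsymbol\theta}(y)$ be real, jointly continuous, and polynomially bounded on a compact parameter set. Then $\sup_{\boldsymbol\theta}|A_ng_{\boldsymbol\theta}-Ag_{\boldsymbol\theta}|\to0$ in probability, the supremum being over that set.

*Proof.* (a) Fix a vector $t$, and put $s=s(v,y)=K(v)\,t^Tg(y)$. Independence and the substitution $u=x+hv$ give

$$
\mathrm E\exp(\mathrm i\,r\,t^TA_ng)=\Big(1+\frac{z_n}{n}\Big)^n,\qquad
z_n=r^2\iint(e^{\mathrm is/r}-1)\,p(x+hv,y)\,dy\,dv. \tag{A.4}
$$

Only $v$ in the bounded support of $K$ contributes, so (A.2) applies for large $n$. Write $r^2(e^{\mathrm is/r}-1)=\mathrm irs+\rho_r(s)$. Then $|\rho_r(s)|\le s^2/2$, and $\rho_r(s)\to-s^2/2$ as $r\to\infty$.

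The term $\mathrm irs$ contributes $\mathrm ir\,t^T\int K(v)G(x+hv)\,dv$ to $z_n$. Since $G$ has two continuous derivatives near $x$, R4 shows that this integral is $Ag+\frac12\kappa_2h^2G''(x)+o(h^2)$. The contribution of $\rho_r$ converges by dominated convergence, using (A.2) and $\int K^2<\infty$. As $rh^2=O(1)$, we obtain

$$
z_n=\mathrm ir\,t^T\left\{Ag+\tfrac12\kappa_2h^2G''(x)\right\}-\tfrac12\nu_0\,t^TA(gg^T)\,t+o(1). \tag{A.5}
$$

In particular $|z_n|^2/n=O(r^2/n)=O(h)\to0$, so $(1+z_n/n)^n=\exp\{z_n+o(1)\}$. Lévy's continuity theorem now gives (a).

(b) Let $w_\varepsilon(y)$ be the supremum of $|g_{\boldsymbol\theta}(y)-g_{\boldsymbol\theta'}(y)|$ over pairs in the parameter set at distance at most $\varepsilon$. Let $T$ be a finite $\varepsilon$-net of that set. The supremum in (b) is at most

$$
\max_{\boldsymbol\theta\in T}|A_ng_{\boldsymbol\theta}-Ag_{\boldsymbol\theta}|
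+\frac1n\sum_{i=1}^n|K_h(X_i-x)|\,w_\varepsilon(Y_i)+Aw_\varepsilon .
$$

The first term is $o_P(1)$ by (a). For large $n$, the other two have total expectation at most $M(1+\int|K|)\int w_\varepsilon(y)e^{-\beta y^2}dy$. This bound tends to zero with $\varepsilon$, because $w_\varepsilon\to0$ pointwise under a fixed polynomial bound. Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** Note that $\ell_n(\boldsymbol\theta)/n=A_n\ell(\boldsymbol\theta,\cdot)$.

*Step 1: A consistent root satisfies (3.2).* With probability tending to one, $\tilde{\boldsymbol\theta}\in U$ and $\nabla\ell_n(\tilde{\boldsymbol\theta})=0$. On this event the fundamental theorem of calculus gives

$$
A_nq=J_n(\tilde{\boldsymbol\theta}-\boldsymbol\theta_0),\qquad
J_n=-\int_0^1A_nq_2\{\boldsymbol\theta_0+\tau(\tilde{\boldsymbol\theta}-\boldsymbol\theta_0),\cdot\}\,d\tau .
$$

Apply Lemma 2(b) to the entries of $q_2$ on $U$. Together with consistency and the continuity of $Aq_2(\boldsymbol\theta,\cdot)$, it shows that $J_n\to J$ in probability.

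Next take $g=q$ in Lemma 2(a), so that $G(u)=f(u)\Lambda(u|x)$. By (A.3) we have $\Lambda(x|x)=0$, and the product rule gives $\frac12\kappa_2h^2G''(x)=J\mathcal B(x)$. Hence $r\{A_nq-J\mathcal B(x)\}\xrightarrow{D}N(0,\nu_0J)$. With probability tending to one, $J_n$ is invertible and

$$
r\{\tilde{\boldsymbol\theta}-\boldsymbol\theta_0-\mathcal B(x)\}
=J_n^{-1}\Big[r\{A_nq-J\mathcal B(x)\}+(J-J_n)\,r\mathcal B(x)\Big].
$$

Since $r\mathcal B(x)=O(1)$, Slutsky's theorem gives the limit $N(0,\nu_0J^{-1})$, which is (3.2).

*Step 2: A restricted maximizer is a consistent root.* The $C$ component densities at $\boldsymbol\theta_0$ are distinct. Otherwise, moving weight between two equal components would leave $\eta$ unchanged. This would give $e^Tq\equiv0$ for some vector $e\ne0$, and $J$ would be singular by (A.3).

The function $L(\boldsymbol\theta)=A\ell(\boldsymbol\theta,\cdot)$ is continuous on $\Theta$. The difference $L(\boldsymbol\theta_0)-L(\boldsymbol\theta)$ is $f(x)$ times the Kullback–Leibler divergence between $\eta(\cdot|\boldsymbol\theta_0)$ and $\eta(\cdot|\boldsymbol\theta)$. It is therefore positive unless these densities coincide. By Lemma 1 they coincide only when $\boldsymbol\theta$ is a relabeling of $\boldsymbol\theta_0$, since the true mixing measure has exactly $C$ atoms.

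If $\hat{\boldsymbol\theta}$ maximizes $\ell_n$ over $\Theta$, then Lemma 2(b) gives

$$
0\le L(\boldsymbol\theta_0)-L(\hat{\boldsymbol\theta})\le2\sup_\Theta|\ell_n/n-L|=o_P(1).
$$

By compactness, the distance from $\hat{\boldsymbol\theta}$ to the finite set of relabelings of $\boldsymbol\theta_0$ tends to zero in probability. The relabeled estimator $\tilde{\boldsymbol\theta}$ is thus consistent. It has the same likelihood as $\hat{\boldsymbol\theta}$, and it is interior to $\Theta$ with probability tending to one. On that event it is an interior maximizer, so $\nabla\ell_n(\tilde{\boldsymbol\theta})=0$. ∎

The following remarks describe the scope of Theorem 2 and are not used in its proof.

*Remark 1.* For $C=1$, the unrestricted maximizer is $\tilde m=A_ny/A_n1$ and $\tilde\sigma^2=A_ny^2/A_n1-\tilde m^2$, whenever $A_n1$ and $\tilde\sigma^2$ are positive. Lemma 2(a) with $g=(1,y,y^2)^T$ shows that this event has probability tending to one and that the estimator is a consistent root.

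*Remark 2.* The matrix $\mathcal I(x)$ is singular exactly when two component curves meet at $x$. One direction was shown in Step 2. For the other, suppose that the components are distinct and $e^TJe=0$. By (A.3), $e^T\nabla\eta(y|\boldsymbol\theta_0)\equiv0$. This expression has the form $\sum_cP_c(y)\phi(y|m_c,\sigma_c^2)$ with $\deg P_c\le2$, so every $P_c$ vanishes by Lemma 1. The quadratic, linear, and constant coefficients show in turn that the variance, mean, and proportion coordinates of $e$ are zero.
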